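# List-Decodable Regression Beyond Anti-Concentration: Polynomial Lists from $(1+\varepsilon)d$ Noiseless Gaussian Inliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the information-theoretic limits of list-decodable linear regression in $\mathbb R^d$. Of $n$ equations, $\alpha n$ are inliers with standard Gaussian covariates and noiseless labels. The rest are chosen by an adversary who has seen the inliers. The identifiability argument of Karmalkar, Klivans and Kothari needs an anti-concentrated inlier sample, and therefore about $d/\alpha^2$ equations. Counting unknowns requires only $d/\alpha$.

We show that the smaller number is the threshold for lists of polynomial size. For fixed $\alpha,\varepsilon>0$ and $n\ge(1+\varepsilon)d/\alpha$, an inefficient algorithm outputs $d^{\mathrm{poly}(1/\alpha\varepsilon)}$ vectors that, with high probability, include the true one. An approximate version tolerates inverse-polynomial label noise. Conversely, for each fixed $k$, lists of size $\Omega(d^k)$ are necessary when $d/\alpha\le n\le c\,d/\alpha^{1+1/k}$, where $c>0$ is an absolute constant. The optimal list size is thus $d^{\Theta(1)}$ throughout the range $(1+\varepsilon)d/\alpha\le n\le c\,d/\alpha^2$.

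The upper bound replaces anti-concentration by a rigidity argument. Its main tool is a quantitative Sard lemma whose loss is only singly exponential in the number of variables.

## 1 Introduction

This paper asks how many linear equations are needed to narrow an unknown vector down to a short list when most of the equations are written by an adversary.

Karmalkar, Klivans and Kothari [KKK19] and Raghavendra and Yau [RY20] gave the first polynomial-time algorithms for this problem at every constant inlier fraction $\alpha$. Later work obtained exact recovery [IK22] and treated more covariate distributions [BKRTV24]. For Gaussian covariates, these algorithms use at least $d^{\mathrm{poly}(1/\alpha)}$ samples. Diakonikolas, Kane, Pensia, Pittas and Stewart [DKPPS21] proved a statistical query lower bound of this form for noisy labels. They also gave an inefficient algorithm that uses $O(d/\alpha^3)$ samples.

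These upper bounds all rest on *anti-concentration*. Suppose that every hyperplane through the origin contains less than a $\delta$ fraction of the inlier covariates, where $\delta<\alpha$. Then a list of size $20/(\alpha-\delta)$ suffices for noiseless labels [KKK19, Proposition 2.4]. At $\delta=\alpha$, a list of size $d$ can be necessary [KKK19, Theorem 6.1].

**The anti-concentration barrier.** Any $d-1$ vectors lie in a hyperplane. Whatever their distribution, $\alpha n$ inliers can therefore meet the hypothesis above only if $n\gtrsim d/\alpha^2$. In the language of codes, this is the Johnson bound. One can remove $t$ dimensions by guessing $t$ inliers, at the cost of a factor of about $\alpha^{-t}$ in the list size. Already at $n=0.99\,d/\alpha^2$ this gives an exponentially long list, and we know of no earlier subexponential bound there.

The barrier disappears for weaker adversaries. If labels are corrupted independently of the covariates, a sample size linear in $1/\alpha$ suffices [DGKLP25, CS26]. If the adversary controls only the labels, the problem resembles list decoding of generic codes, which achieve capacity [BGM23]. The adversary of [KKK19] also writes the outlier *covariates*, and does so after seeing the inliers. Such adaptivity is known to cost samples in other problems [CHLLN23]. The general reduction that removes it increases the sample size polynomially [BV24], which is too much here.

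We show that identifiability extends all the way down to $(1+\varepsilon)d$ inliers, and that the price of going well below the barrier is a list of polynomial size.

### 1.1 Our Results

We use the model of [KKK19] with standard Gaussian covariates.

**Model 1.1 (Robust Linear Regression).** Let $\|\ell^*\|\le1$. Draw $\lceil\alpha n\rceil$ independent vectors $x_i\sim\mathcal N(0,I_d)$, with labels satisfying $|y_i-\langle x_i,\ell^*\rangle|\le\sigma$. These pairs are the *inliers*. An adversary who knows $\ell^*$ and the inliers adds arbitrary pairs until there are $n$ in total. The algorithm receives the resulting multiset.

Throughout, $\alpha$, $\varepsilon$ and $k$ are fixed and $d\to\infty$.

**Theorem 1.2 (Polynomial Lists from $(1+\varepsilon)d$ Inliers).** For all $\alpha,\varepsilon\in(0,1]$ there are a constant $C=(2/\alpha\varepsilon)^{O(1)}$ and an inefficient algorithm with the following guarantees. They hold with probability $1-o(1)$ in Model 1.1 whenever $n\ge(1+\varepsilon)d/\alpha$.

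1. If $\sigma=0$, the algorithm outputs at most $d^C$ vectors, one of which is $\ell^*$.
2. Given $0<\eta\le1$, if $\sigma\le\eta\, d^{-C}$, it outputs at most $(d/\eta)^C$ vectors, one of which is within distance $\eta$ of $\ell^*$.

The sample size in part 1 is optimal up to the factor $1+\varepsilon$. Indeed, let $\ell^*$ be uniform in the unit ball and let every outlier be $(0,0)$. With fewer than $d$ inliers, any finite list misses $\ell^*$ almost surely.

The list cannot be made independent of the dimension, and its degree must grow as $\alpha\to0$.

**Theorem 1.3 (Lower Bound).** There is an absolute constant $c>0$ such that the following holds for every $\alpha$ and every integer $k\ge1$. Suppose that $\sigma=0$ and
$$d/\alpha\le n\le c\,d/\alpha^{1+1/k}.$$
For every algorithm that outputs at most $\Lambda$ vectors, there are a unit vector $\ell^*$ and an adversary such that
$$\Pr\big[\text{some output is at distance less than }1/\sqrt{2k}\text{ from }\ell^*\big]\le \Lambda\,\lfloor d/2k\rfloor^{-k}+o(1).$$

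Together with [KKK19], these theorems give the following picture for exact recovery from $n=\lfloor\theta d/\alpha\rfloor$ equations, where $\theta$ is fixed and $\sigma=0$.

| Inliers per unknown | Smallest possible list size |
|---|---|
| $\theta<1$ | infinite |
| $1<\theta\le c/\alpha$ | $d^{\Theta(1)}$, with exponent at least $\lfloor\log(1/\alpha)/\log(\theta/c)\rfloor$ |
| $\max(1,c/\alpha)<\theta\le1/\alpha$ | $d^{O(1)}$ |
| $\theta>1/\alpha$ | independent of $d$ [KKK19] |

**Remark 1.4 (What Remains Open).** We do not determine the exponent. At $\theta=2$ it lies between $\Omega(\log(1/\alpha))$ and $\mathrm{poly}(1/\alpha)$ as $\alpha\to0$. Theorem 1.2 does not cover noise of constant magnitude, and it makes no claim about running time.

## 2 Overview of our Technique

Our algorithm lists the solutions of all soluble subsystems of $m\approx(1+\varepsilon)d$ equations whose covariates pass a test. Some test is needed, since there can be exponentially many soluble subsystems [KKK19, Appendix B]. We need a test that Gaussian samples pass, and that only polynomially many solutions can pass in any one data set.

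**Flexibility.** The inlier covariates are random, so an adversary must be able to maintain its decoy solutions as the inliers move. Each decoy imposes more equations than it has unknowns. Many decoys should therefore make the system rigid, so that the inliers cannot move.

As in rigidity theory, the certificate for this is a *stress*. This is a linear combination of the equations whose derivative vanishes in every variable the adversary controls. Its derivative in the inlier covariates is the *force* that it exerts on them. Our test says that no completion of the sample exerts a high-dimensional space of large forces.

**From many decoys to a subspace.** We give the decoys weights that maximize entropy minus a multiple of the log-determinant of their second moment matrix. At the maximum, the quadratic statistics of a decoy are nearly uncorrelated with the linear dependencies among its equations. These dependencies can then be combined into stresses that exert almost any force along the directions in which the decoys vary. By flexibility, there can be only few such directions. Hence an inverse-polynomial fraction of the decoys lies very close to a subspace of dimension $\varepsilon_0d$, for a small constant $\varepsilon_0$.

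This step adapts rank bounds for design matrices [BDWY11], which Dvir, Garg, Oliveira and Solymosi [DGOS18] used to prove rigidity of incidence configurations.

**Pruning.** Inside such a subspace, the decoys have too few parameters to absorb many forces. It follows that the decoys satisfying one suitable equation lie close to a subspace whose dimension is smaller by a constant factor. After $O(\log d)$ repetitions only one point remains. This step follows the pruning argument of Kopparty, Ron-Zewi, Saraf and Wootters [KRSW18], with flexibility in the role of the subspace design property [GX13].

**Gaussian samples are flexible.** If the decoy equations held exactly, Sard's theorem would rule out nonzero forces almost surely. Our equations hold only approximately, so we need a quantitative Sard theorem of the kind introduced by Yomdin [Yom83]. Because we prune $O(\log d)$ times, we can afford to lose only a constant factor per variable. We achieve this by bounding the joint volume of positions and forces. That volume is symplectic, so it can be computed in other coordinates, all of which are bounded.

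**The lower bound.** We hide many coordinates that each copy a part of the label with constant probability. Their low moments are Gaussian conditionally on that part, as in the statistical query constructions of [DKS17, DKPPS21]. With few samples, a random rotation hides these coordinates statistically.

## 3 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_W$ for the orthogonal projection onto $W$. The rows of $X$ indexed by $S$ form $X_S$. We identify $U\otimes W$ with the matrices whose columns lie in $U$ and whose rows lie in $W$. The inverse of a singular positive semidefinite matrix is taken on its range.

**Fact 3.1 (see [Ver18]).** If $m\ge d$, a standard Gaussian $m\times d$ matrix has norm at most $3\sqrt m$ with probability $1-e^{-\Omega(m)}$. Every subset of the unit ball of a $D$-dimensional normed space contains a $\delta$-net of itself of size at most $(1+2/\delta)^D$.

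**Fact 3.2 (see [Fed69, BCR98]).**

- *Sard's theorem.* Almost every point in the target of a smooth map is a regular value.
- *Area formula.* Let $f$ be a smooth map from a $D$-dimensional manifold to $\mathbb R^D$, and let $E$ be compact. Then $\int_E|df_1\wedge\dots\wedge df_D|$ is the integral over $z\in\mathbb R^D$ of the number of regular points of $f$ in $E\cap f^{-1}(z)$. In particular, it is at least $\operatorname{vol}f(E)$.
- *Bézout's bound.* Consider $D$ real polynomial equations in $D$ unknowns, of degrees at most $e_1,\dots,e_D$. They have at most $\prod_i e_i$ solutions at which the Jacobian is invertible.

Let $\phi$ be the standard Gaussian measure on $\mathbb R$, and let $h_j$ be its orthonormal Hermite polynomials.

**Fact 3.3 (Mehler's Formula and Cramér's Inequality).** For $|r|<1$, the density of a pair of $r$-correlated standard Gaussians with respect to $\phi\otimes\phi$ is
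$$M_r(a,b)=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{2rab-r^2(a^2+b^2)}{2(1-r^2)}\Big)=\sum_{j\ge0}r^jh_j(a)h_j(b).$$
It satisfies $\int M_r(a,b)M_{r'}(b,a')\,d\phi(b)=M_{rr'}(a,a')$ and $M_r(a,a)\le e^{a^2/2}/\sqrt{1-r^2}$. Moreover, $|h_j(a)|\le2e^{a^2/4}$ for all $j$.

## 4 Algorithm for Regression with Few Inliers

In this section we prove Theorem 1.2, deferring one lemma about Gaussian matrices to Section 5.

Put $\Delta=4/\alpha$ and $m=\lceil(1+\varepsilon)d\rceil\le2d$. If there are more than $\Delta d$ equations, keep each one independently with probability $3d/\alpha n$. With probability $1-o(1)$, this leaves at most $\Delta d$ equations and at least $m$ inliers. We designate the first $m$ surviving inliers in the order in which they were drawn. Their covariates are independent standard Gaussians.

After padding with pairs $(0,0)$, we may assume that $n=\lfloor\Delta d\rfloor$. Write the data as $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$.

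**Definition 4.1 (Frameworks and Stresses).** Let $X_0\in\mathbb R^{m\times d}$. A *framework* over $X_0$, of width $w$ and length $K$, consists of:

- a matrix $X\in\mathbb R^{n\times d}$ whose rows in some set $S_0$ are those of $X_0$;
- a vector $b\in\mathbb R^n$ that vanishes on $S_0$;
- a $w$-dimensional subspace $W\subseteq\mathbb R^d$, vectors $v_1,\dots,v_K\in W$, and sets $S_1,\dots,S_K\subseteq[n]$.

For $e>0$, it has *misfit at most $e$* if $\sum_{t=1}^K\|(Xv_t-b)_{S_t}\|^2\le e^2nK$.

Let $\omega=(\omega_1,\dots,\omega_K)$, where $\omega_t\in\mathbb R^n$ is supported on $S_t$, and put $\xi=\sum_t\omega_tv_t^\top$. We call $\omega$ a *stress* with *force* $\xi$ if:

- **(S1)** $\Pi_WX^\top\omega_t=0$ for every $t$;
- **(S2)** both $\sum_t\omega_t$ and $\xi$ vanish in the rows outside $S_0$;
- **(S3)** $X^\top\xi=0$.

**Definition 4.2 (Flexibility).** For an integer $\kappa\ge1$ and $\gamma\in(0,1)$, let $A(\kappa,\gamma)=2\exp(400\kappa\Delta/\gamma)$. The matrix $X_0$ is *$(\kappa,\gamma)$-flexible* if the following holds for every $1\le w\le d$, every $e>0$, and every framework over $X_0$ of width $w$, length $\kappa w$ and misfit at most $e$. If every element $\xi$ of a linear space $\Xi$ is the force of a stress satisfying
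$$\|\omega\|\le\frac{\|\xi\|_F}{A(\kappa,\gamma)\,e},$$
then $\dim\Xi<\gamma dw$.

We use the following constants:
$$\kappa_1=\Big\lceil\frac{256\Delta}{\varepsilon^2}\Big\rceil,\qquad\gamma_1=\frac\varepsilon8,\qquad\varepsilon_0=\frac{\varepsilon}{8\kappa_1},$$
$$C_*=\frac{16\Delta}\varepsilon,\qquad\kappa_2=\Big\lceil\frac{768\Delta C_*^2}{\varepsilon\varepsilon_0}\Big\rceil,\qquad\gamma_2=\frac{\varepsilon\varepsilon_0}8.$$
Put $A_i=A(\kappa_i,\gamma_i)$. Both $\kappa_i$ and $\log A_i$ are polynomial in $\Delta/\varepsilon$.

**Definition 4.3 (Typical Matrices and Candidates).** A matrix $X_0\in\mathbb R^{m\times d}$ is *typical* if:

1. $\|X_0\|\le3\sqrt m$;
2. for every unit vector $v$, fewer than $(1+\varepsilon/2)d$ rows $x$ satisfy $|\langle x,v\rangle|\le d^{-2/\varepsilon}$;
3. $X_0$ is both $(\kappa_1,\gamma_1)$-flexible and $(\kappa_2,\gamma_2)$-flexible.

A vector $\ell$ is a *$\sigma$-candidate* if there is a set $S$ of $m$ rows such that $X_S$ is typical and $\|y_S-X_S\ell\|\le\sigma\sqrt m$. We fix one such set $S_\ell$ for each candidate.

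**Lemma 4.4.** A standard Gaussian $m\times d$ matrix is typical with probability $1-o(1)$.

We prove this in Section 5. It implies that $\ell^*$ is a candidate with high probability. The rest of this section bounds the number of candidates in an *arbitrary* data set.

> **Algorithm 1.**
>
> **Given:** The data $(X,y)$. For approximate recovery, also $\sigma$ and $\eta$.
>
> **Output:** A list of vectors.
>
> **Operation:**
> 1. Find all sets $S$ of $m$ rows for which $X_S$ is typical.
> 2. For exact recovery, output all $0$-candidates.
> 3. For approximate recovery, output a maximal set of $\sigma$-candidates in the unit ball with pairwise distances at least $\eta$.

Candidates give frameworks as follows. Take $\sigma$-candidates $\ell_0,\dots,\ell_K$, not necessarily distinct, and a subspace $V$. Put $S_t=S_{\ell_t}$ and $v_t=\Pi_V(\ell_t-\ell_0)$. Let $b$ be $y-X\ell_0$ with its entries in $S_0$ set to zero. Then
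$$Xv_t-b=(X\ell_t-y)-X\Pi_{V^\perp}(\ell_t-\ell_0)+(y-X\ell_0-b).$$
The last term has norm at most $\sigma\sqrt m$, so
$$\|(Xv_t-b)_{S_t}\|\le\sqrt m\,\big(3\|\Pi_{V^\perp}(\ell_t-\ell_0)\|+2\sigma\big).\tag{4.1}$$

### 4.1 From Many Candidates to a Subspace

We first need a matrix version of outlier removal, in the spirit of [DV04]. The proof uses the parallel sum of [AD69].

**Lemma 4.5.** Let $j$ be a random index with finite support, and let $P_j$ be orthogonal projections on $\mathbb R^n$. There are matrices $0\preceq B_j\preceq P_j$ such that, with $B=\mathbb EB_j$,
$$B_j\preceq C_*B\ \text{ for all }j,\qquad\mathbb E\operatorname{tr}(P_j-B_j)\le n/C_*.$$

*Proof.* For $B\succ0$ put $D=C_*B$ and
$$B_j=P_j-P_j(P_j+D)^{-1}P_j=P_j(P_j+D)^{-1}D=D-D(P_j+D)^{-1}D.$$
The first expression gives $0\preceq B_j\preceq P_j$, and the third gives $B_j\preceq C_*B$. The first two give
$$\operatorname{tr}(B_jB^{-1})=C_*\operatorname{tr}\big(P_j(P_j+D)^{-1}\big)=C_*\operatorname{tr}(P_j-B_j).$$
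For $\iota>0$, the map $B\mapsto\iota I+\mathbb EB_j$ is a continuous self-map of $\{\iota I\preceq B\preceq(1+\iota)I\}$. By Brouwer's theorem it has a fixed point, and at that point $\mathbb E\operatorname{tr}(B_jB^{-1})\le n$. Now let $\iota\to0$ along a subsequence on which all the $B_j$ converge. ∎

**Lemma 4.6 (Reduction to a Subspace).** Let $0<\tau\le1$ and $\sigma\le\tau$. Let $\mathcal L$ be a finite nonempty set of $\sigma$-candidates in the unit ball. Then at least a $(\tau/4)^{2\kappa_2}$ fraction of $\mathcal L$ lies within distance $A_2\tau\sqrt{2d}$ of some subspace of dimension at most $\varepsilon_0d$.

*Proof.* Write $\kappa=\kappa_2$ and $A=A_2$.

*Step 1: choosing weights.* For a distribution $\mu$ on $\mathcal L$, let $H(\mu)$ be its entropy and let $\Sigma=\mathbb E_\mu\ell\ell^\top$. Choose $\mu$ to maximize
$$H(\mu)-\frac\kappa d\log\det(\Sigma+\tau^2I).$$
The maximizer has full support, because entropy has infinite inward derivative at the boundary of the simplex. Put $z_\ell=(\Sigma+\tau^2I)^{-1/2}\ell$, so that $\mathbb E\|z\|^2\le d$.

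The first-order condition is $\mu(\ell)=Z^{-1}\exp(-\kappa\|z_\ell\|^2/d)$ for a normalizing constant $Z$. It follows that $H(\mu)\le\log Z+\kappa$. Comparison with the uniform distribution gives $H(\mu)\ge\log|\mathcal L|-\kappa\log(1+\tau^{-2})$. Therefore
$$\max_\ell\mu(\ell)\le Z^{-1}\le(6/\tau^2)^\kappa/|\mathcal L|.\tag{4.2}$$

The second-order condition along $s\mapsto(1+sf)\mu$ gives
$$\big\|\mathbb E[f\,zz^\top]\big\|_F^2\le\frac d\kappa\,\mathbb Ef^2\qquad\text{whenever }\mathbb Ef=0.\tag{4.3}$$
For $f=\|z\|^2-\mathbb E\|z\|^2$ we have $\mathbb Ef^2=\operatorname{tr}\mathbb E[fzz^\top]\le\sqrt d\,\|\mathbb E[fzz^\top]\|_F$. So (4.3) gives $\mathbb Ef^2\le d^2/\kappa$, and hence $\mathbb E\|z\|^4\le2d^2$.

Let $V$ and $V'\subseteq V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $\tau^2$ and at least $A^2\tau^2$, respectively. We will show that $\dim V'<\varepsilon_0d$. This proves the lemma. Indeed, $\mathbb E\operatorname{dist}(\ell,V')^2\le A^2\tau^2d$, so at least half of the mass of $\mu$ lies within $A\tau\sqrt{2d}$ of $V'$. By (4.2), that mass is carried by at least $\frac12(\tau^2/6)^\kappa|\mathcal L|\ge(\tau/4)^{2\kappa}|\mathcal L|$ candidates.

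*Step 2: sampling a framework.* Let $P_\ell$ be the projection onto the space of dependencies
$$\{\lambda\in\mathbb R^n:\ \operatorname{supp}\lambda\subseteq S_\ell,\ X^\top\lambda=0\}.$$
This space has dimension at least $m-d\ge\varepsilon d$. Apply Lemma 4.5 under $\mu$, and let $U$ be the range of $B$. Put
$$\tilde B_\ell=B^{-1/2}B_\ell B^{-1/2},\qquad u_\ell=\Pi_Vz_\ell,\qquad\Gamma=\mathbb Euu^\top.$$
Then $\mathbb E\tilde B_\ell=I_U$, $\|\tilde B_\ell\|_F^2\le C_*^2n$, and $\Gamma\succeq\frac12I_V$.

Let $K=\kappa d$ and draw $\ell_0,\dots,\ell_K$ independently from $\mu$. We abbreviate the subscript $\ell_t$ to $t$. Define a positive semidefinite operator on $U\otimes V$ by
$$Q=\frac1K\sum_{t=1}^K\tilde B_t\otimes u_tu_t^\top.$$
Applying (4.3) to each entry of $\tilde B_\ell-I_U$ gives $\|\mathbb EQ-I_U\otimes\Gamma\|_F^2\le C_*^2nd/\kappa$. Independence gives $\mathbb E\|Q-\mathbb EQ\|_F^2\le2C_*^2nd^2/K$. Hence
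$$\mathbb E\|Q-I_U\otimes\Gamma\|_F^2\le3C_*^2nd/\kappa.$$

Form the framework in (4.1), taking $W=\mathbb R^d$ and $w=d$. Since $\mathbb E\|\Pi_{V^\perp}(\ell_t-\ell_0)\|^2\le2\tau^2d$, the square of the right side of (4.1) has expectation at most $44m\tau^2d$. Three applications of Markov's inequality, each failing with probability at most $1/4$, give an outcome in which:

- (a) the misfit is at most $e=\tau\sqrt{176d}$;
- (b) $\operatorname{tr}(P_0-B_0)\le4n/C_*\le\varepsilon d/4$;
- (c) $\|Q-I_U\otimes\Gamma\|_F^2\le12C_*^2nd/\kappa$.

Let $U_0$ be spanned by the eigenvectors of $B_0$ with eigenvalue at least $1/2$. By (b), $\dim U_0\ge\varepsilon d/2$. Every unit vector $\lambda\in U_0$ is supported on $S_0$ and satisfies $\lambda\lambda^\top\preceq2B_0\preceq2C_*B$. Thus $\lambda\in U$ and $\|B^{-1/2}\lambda\|^2\le2C_*$.

Let $\mathcal G\subseteq U\otimes V$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $1/4$. Since $I_U\otimes\Gamma\succeq\frac12I$, each remaining eigenvector contributes at least $1/16$ to the left side of (c). So $\mathcal G$ has codimension at most $192C_*^2nd/\kappa\le\varepsilon\varepsilon_0d^2/4$.

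*Step 3: constructing stresses.* Suppose that $\dim V'\ge\varepsilon_0d$. For $\xi\in U_0\otimes V'$, put $\tilde\xi=B^{-1/2}\xi(\Sigma+\tau^2I)^{-1/2}$. Then
$$\|\tilde\xi\|_F^2\le\frac{2C_*\|\xi\|_F^2}{A^2\tau^2}.$$
When $\tilde\xi\in\mathcal G$, define
$$Y=Q^{-1}\tilde\xi,\qquad\omega_t=\frac1KB_tB^{-1/2}Yu_t=\frac1KB^{1/2}\tilde B_tYu_t.$$
These depend linearly on $\xi$. Let $\Xi$ be the space of those $\xi$ for which $\tilde\xi\in\mathcal G$ and $\sum_t\omega_t=0$. For large $d$,
$$\dim\Xi\ge\frac{\varepsilon\varepsilon_0d^2}2-\frac{\varepsilon\varepsilon_0d^2}4-n\ge\gamma_2d^2.$$

Fix $\xi\in\Xi$. We have $\sum_t\omega_tu_t^\top=B^{1/2}\,Q(Y)=\xi(\Sigma+\tau^2I)^{-1/2}$, and so $\sum_t\omega_t(\Pi_V\ell_t)^\top=\xi$. Since $\sum_t\omega_t=0$, it follows that $\sum_t\omega_tv_t^\top=\xi$ and that (S2) holds. Each $\omega_t$ lies in the range of $B_t$, and hence in the range of $P_t$. This gives the support condition, (S1) and (S3). So $\omega$ is a stress with force $\xi$.

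Finally, using $B_t^2\preceq B_t$ and $\kappa\ge1408C_*$,
$$\|\omega\|^2\le\frac{\langle Y,Q(Y)\rangle}K\le\frac{4\|\tilde\xi\|_F^2}K\le\frac{8C_*\|\xi\|_F^2}{\kappa dA^2\tau^2}\le\frac{\|\xi\|_F^2}{A^2e^2}.$$
This contradicts the $(\kappa_2,\gamma_2)$-flexibility of $X_{S_0}$. ∎

### 4.2 Pruning

**Lemma 4.7 (One Pruning Step).** Let $\delta>0$, $\sigma\le\delta$ and $1\le w\le\varepsilon_0d$. Let $\mathcal L$ be a finite nonempty set of $\sigma$-candidates within distance $\delta$ of an affine subspace of dimension $w$. Then at least an $\varepsilon^2/128\Delta$ fraction of $\mathcal L$ lies within distance $14A_1\delta$ of some affine subspace of dimension at most $(1-\varepsilon/8)w$.

*Proof.* Let $W$ be the direction space of the given affine subspace. Put $A=A_1$, $K=\kappa_1w$ and $e=8\delta$. Draw $\ell_0,\dots,\ell_{K+1}$ independently and uniformly from $\mathcal L$. Put $S_t=S_{\ell_t}$ and $v_t=\Pi_W(\ell_t-\ell_0)$.

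Consider the framework with vectors $v_1,\dots,v_K$ and sets $S_t\cap S_0$. By (4.1), its misfit is at most $e$. For $i\in S_0$, let
$$G_i=\sum_{1\le t\le K:\ i\in S_t}v_tv_t^\top,$$
and let $W_i$ be spanned by the eigenvectors of $G_i$ with eigenvalue at least $A^2e^2$.

*The spaces $W_i$ are small on average.* Consider the matrices $\xi$ that vanish outside $S_0$ and whose $i$th row $\xi_i$ lies in $W_i$ for each $i\in S_0$. Define $\omega_t(i)=\langle\xi_i,G_i^{-1}v_t\rangle$ for $i\in S_t\cap S_0$, and $\omega_t(i)=0$ otherwise. Then $\sum_t\omega_tv_t^\top=\xi$, condition (S2) holds, and
$$\|\omega\|^2=\sum_i\langle\xi_i,G_i^{-1}\xi_i\rangle\le\frac{\|\xi\|_F^2}{A^2e^2}.$$
Condition (S1) imposes at most $Kw$ linear constraints on $\xi$, and (S3) imposes at most $dw$. Flexibility of $X_{S_0}$ and the bound $K\le\varepsilon d/8$ therefore give
$$\sum_{i\in S_0}\dim W_i\le Kw+dw+\gamma_1dw\le(1+\varepsilon/4)\,dw\le(1-3\varepsilon/8)\,mw.$$
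Draw $i$ uniformly from $S_0$, and let $\mathcal E$ be the event that $\dim W_i\le(1-\varepsilon/8)w$. Markov's inequality gives $\Pr[\mathcal E]\ge\varepsilon/4$.

*Many candidates use row $i$.* Let $p_j$ be the fraction of $\ell\in\mathcal L$ with $j\in S_\ell$. Then $\Pr[i=j]=p_j/m$. Since $n/m\le\Delta$, we get $\Pr[p_i<\varepsilon/8\Delta]\le\varepsilon/8$. As $\ell_{K+1}$ is independent of $(\ell_0,\dots,\ell_K,i)$,
$$\Pr[\mathcal E\text{ and }i\in S_{K+1}]\ge\frac\varepsilon8\cdot\frac\varepsilon{8\Delta}=\frac{\varepsilon^2}{64\Delta}.\tag{4.4}$$

*Those candidates are usually close to $\ell_0+W_i$.* Let $G^+$ be the sum of $A^2e^2I$ and the matrices $v_tv_t^\top$ over those $1\le t\le K+1$ with $i\in S_t$. The numbers $v_t^\top(G^+)^{-1}v_t$ for these $t$ sum to at most $w$, so at most $2w$ of them exceed $1/2$.

If $i\in S_{K+1}$, the number for $t=K+1$ equals $s/(1+s)$, where
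$$s=v_{K+1}^\top(G_i+A^2e^2I)^{-1}v_{K+1}.$$
The candidates $\ell_1,\dots,\ell_{K+1}$ are exchangeable given $(\ell_0,i)$. Hence
$$\Pr[i\in S_{K+1}\text{ and }s>1]\le\frac{2w}{K+1}\le\frac{\varepsilon^2}{128\Delta}.$$
By (4.4), the event that $\mathcal E$ holds and $s\le1$ has probability at least $\varepsilon^2/128\Delta$. Fix $\ell_0,\dots,\ell_K$ and $i$ so that its conditional probability is at least this large.

If $s\le1$, then $v_{K+1}$ is within $\sqrt2Ae$ of $W_i$. In that case $\ell_{K+1}$ is within $2\delta+\sqrt2Ae\le14A\delta$ of $\ell_0+W_i$. ∎

### 4.3 Counting the Candidates

**Proposition 4.8 (Packing Bound).** There is $C_1=(\Delta/\varepsilon)^{O(1)}$ such that the following holds for $0<\eta\le1$ and $\sigma\le\eta d^{-C_1}$. Any set of $\sigma$-candidates in the unit ball with pairwise distances at least $\eta$ has size at most $(d/\eta)^{C_1}$.

*Proof.* Let $T=\lceil(8/\varepsilon)\log d\rceil$ and $\tau=\eta d^{-C'}$. Here $C'=(\Delta/\varepsilon)^{O(1)}$ is chosen so that
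$$(14A_1)^TA_2\tau\sqrt{2d}<\eta/2.$$
Take $C_1\ge C'$, so that $\sigma\le\tau$. Apply Lemma 4.6 once, and then apply Lemma 4.7 until the dimension is zero. This takes at most $T$ pruning steps, because $(1-\varepsilon/8)^T\varepsilon_0d<1$.

The surviving candidates are at distance less than $\eta/2$ from a single point, so there is at most one of them. The original set therefore has size at most $(4/\tau)^{2\kappa_2}(128\Delta/\varepsilon^2)^T$. This is at most $(d/\eta)^{C_1}$ for a suitable $C_1=(\Delta/\varepsilon)^{O(1)}$. ∎

*Proof of Theorem 1.2.* By Lemma 4.4, $\ell^*$ is a $\sigma$-candidate with probability $1-o(1)$. Part 2 follows from Proposition 4.8 and the maximality of the output.

For part 1, we count all $0$-candidates. There are finitely many, since typical matrices have rank $d$. Put
$$\eta=\frac{d^{-2/\varepsilon}}{6\sqrt m},\qquad f=(d/\eta)^{C_1}.$$
For a set $\mathcal L$ of $0$-candidates, let $S(\mathcal L)=\bigcup_{\ell\in\mathcal L}S_\ell$. We prove by induction on $|S(\mathcal L)|$ that
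$$|\mathcal L|\le f^{\,2|S(\mathcal L)|/\varepsilon d}.$$

This is clear when $|\mathcal L|\le1$. Otherwise let $R>0$ be the diameter of $\mathcal L$. Replacing $y$ by $(y-Xa)/R$, for some $a\in\mathcal L$, translates and scales $\mathcal L$ into the unit ball and leaves $X$ unchanged. By Proposition 4.8, $\mathcal L$ is therefore covered by at most $f$ balls of radius $\eta R$.

Let $\mathcal L'$ be the part of $\mathcal L$ in one of these balls, and let $o$ be the center of the ball. Some $\ell\in\mathcal L$ has $\|\ell-o\|\ge R/2$. If $i\in S_\ell\cap S_{\ell'}$ for some $\ell'\in\mathcal L'$, then
$$|\langle x_i,\ell-o\rangle|=|\langle x_i,\ell'-o\rangle|\le3\sqrt m\,\eta R\le d^{-2/\varepsilon}\|\ell-o\|.$$
Since $X_{S_\ell}$ is typical, fewer than $(1+\varepsilon/2)d$ indices $i\in S_\ell$ have this property. Hence $|S(\mathcal L')|\le|S(\mathcal L)|-\varepsilon d/2$. Summing the inductive bound over the balls proves the claim.

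There are thus at most $f^{2\Delta/\varepsilon}=d^{(\Delta/\varepsilon)^{O(1)}}$ candidates in total. ∎

## 5 Gaussian Samples are Flexible

In this section we prove Lemma 4.4. We begin with the quantitative Sard lemma. Its bound does not depend on the coefficients of the polynomial map.

**Lemma 5.1 (Volume of Positions and Forces).** Let $1\le h\le N$, and let $F:\mathbb R^h\times\mathbb R^N\to\mathbb R^N$ be a polynomial map of degree at most two. Let $\mathcal Z$ be the set of $(x,\xi)\in\mathbb R^h\times\mathbb R^h$ for which there are $u,\omega\in\mathbb R^N$ with
$$D_uF(x,u)^\top\omega=0\qquad\text{and}\qquad\|x\|,\ \|F(x,u)\|,\ \|\omega\|,\ \|\xi-D_xF(x,u)^\top\omega\|\le\sqrt N.$$
Then $\operatorname{vol}\mathcal Z\le\exp(41N)$.

*Proof.* The set $\mathcal Z$ is the increasing union, as $R\to\infty$, of the compact sets obtained by also requiring $\|u\|\le R\sqrt N$. Replacing $F(x,u)$ by $F(x,Ru)$, it suffices to treat the set $\mathcal Z_1$ with $R=1$.

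Define polynomial maps of $(x,\xi,u,\omega)$, of degree at most two and with values in $\mathbb R^{2N+h}$, by
$$p=\big(\omega,\ -D_uF^\top\omega,\ \xi-D_xF^\top\omega\big),\qquad q=(F,\ u,\ x).$$
By the chain rule, $\sum_ap_a\,dq_a=\sum_i\xi_i\,dx_i$. Take the exterior derivative of both sides, raise it to the $h$th exterior power, and divide by $h!$. This gives
$$\bigwedge_{i=1}^h(d\xi_i\wedge dx_i)=\sum_{T\subseteq[2N+h],\ |T|=h}\ \bigwedge_{a\in T}(dp_a\wedge dq_a).\tag{5.1}$$

Let $g=\|p\|^2+\|q\|^2$. By Sard's theorem, the map $\nabla_{u,\omega}\,g:\mathbb R^{2h+2N}\to\mathbb R^{2N}$ has a regular value $a_0$ with $\|a_0\|\le1$. Its preimage $\mathcal M$ is a manifold of dimension $2h$. Let $\mathcal M'$ be the compact set $\mathcal M\cap\{g\le11N\}$.

We claim that the projection of $\mathcal M'$ to the coordinates $(x,\xi)$ contains $\mathcal Z_1$. Fix $(x,\xi)\in\mathcal Z_1$. Some choice of $(u,\omega)$ has $g\le5N$. Since $g\ge\|(u,\omega)\|^2$, the function $g-\langle a_0,(u,\omega)\rangle$ attains its minimum over $(u,\omega)$. A minimizer lies on $\mathcal M$ and satisfies $g-\sqrt g\le5N+\sqrt{5N}$. So $g\le(\sqrt{5N}+1)^2\le11N$ there, which proves the claim.

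By the area formula and (5.1),
$$\operatorname{vol}\mathcal Z_1\le\sum_{|T|=h}\int_{\mathcal M'}\Big|\bigwedge_{a\in T}(dp_a\wedge dq_a)\Big|.$$
Fix $T$, and apply the area formula to the map $(p_T,q_T):\mathcal M\to\mathbb R^{2h}$. A regular preimage of a point $z$ solves the square system
$$\nabla_{u,\omega}\,g=a_0,\qquad(p_T,q_T)=z,$$
and the Jacobian of this system is invertible there. The system has $2N$ equations of degree at most three and $2h$ of degree at most two. So there are at most $3^{2N}2^{2h}\le36^N$ regular preimages.

The image of $\mathcal M'$ lies in the ball of radius $\sqrt{11N}$ in $\mathbb R^{2h}$, whose volume is $(11\pi N)^h/h!\le\exp(11\pi N)$. There are at most $8^N$ sets $T$. Hence $\operatorname{vol}\mathcal Z_1\le(288\exp(11\pi))^N\le\exp(41N)$. ∎

The lemma also applies when $u$ or $F$ has fewer than $N$ components, by padding.

*Proof of Lemma 4.4.* Let $X_0$ be standard Gaussian. Property 1 of Definition 4.3 follows from Fact 3.1. For each of the other properties, we bound the probability that it fails while property 1 holds.

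*Property 2.* Put $t=d^{-2/\varepsilon}$, and take a $t/(3\sqrt m)$-net of the unit sphere. If the property fails, then some vector $v$ of the net has $|\langle x,v\rangle|\le2t$ for at least $(1+\varepsilon/2)d$ rows $x$. This has probability at most
$$(9\sqrt m/t)^d\,2^m\,(2t)^{(1+\varepsilon/2)d}\le\big(O(d^{-1/2})\big)^d.$$

*Property 3.* Fix $\kappa$, $\gamma$ and $w$. Put $A=A(\kappa,\gamma)$, $K=\kappa w$ and $N=9\kappa nw$. In a framework that violates flexibility, we may reorder the rows so that $S_0=[m]$. We may also divide $b$ and the $v_t$ by $e$, so that $e=1$.

Take a $\frac12$-net, in operator norm, of the $d\times w$ matrices with orthonormal columns. It has size at most $5^{dw}$. For any $w$-dimensional subspace $W$, some element $O$ of the net satisfies
$$\|O^\top v\|\ge\|v\|/2\qquad\text{for all }v\in W.\tag{5.2}$$
We take a union bound over $O$ and $S_1,\dots,S_K$. There are at most $5^{dw}2^{nK}\le\exp(N)$ choices.

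Fix one choice. Complete $O$ to an orthogonal matrix $[O,O']$ and condition on $X'=X_0O'$. The matrix $x=X_0O$ is then a standard Gaussian vector of dimension $h=mw$. By property 1, $\|x\|_F^2\le9mw\le N$.

Introduce variables $u=(T,Y,b,a_1,\dots,a_K)$. Here $T\in\mathbb R^{(d-w)\times w}$, $Y\in\mathbb R^{(n-m)\times w}$ and $a_t\in\mathbb R^w$, and $b\in\mathbb R^n$ vanishes on $S_0$. Define the quadratic map
$$F(x,u)=\left(\left(\begin{bmatrix}x+X'T\\Y\end{bmatrix}a_t-b\right)_{S_t}\right)_{t=1}^K.$$
Both $u$ and $F$ have at most $N$ components.

Consider a violating framework that has the fixed sets $S_t$ and satisfies (5.2). Its subspace $W$ is the range of $G=O+O'T$ for some $T$. Set $a_t=O^\top v_t$, so that $v_t=Ga_t$, and set $Y=X_{[n]\setminus S_0}G$. Then $F(x,u)$ lists the residuals of the framework, so $\|F\|^2\le nK\le N$. For a stress $\omega$ with force $\xi$, the derivatives of $\langle\omega,F\rangle$ are as follows.

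- In $a_t$, the derivative is $G^\top X^\top\omega_t$, which vanishes by (S1).
- In $Y$ and $b$, the derivatives are the rows outside $S_0$ of $\xi O$ and $-\sum_t\omega_t$, which vanish by (S2).
- In $T$, the derivative is $X'^\top\xi_{S_0}O=O'^\top X^\top\xi O$, which vanishes by (S3).
- In $x$, the derivative is $\xi_{S_0}O$, whose Frobenius norm is at least $\|\xi\|_F/2$ by (5.2).

Let $\Xi$ be the violating space. Every $\xi\in\Xi$ with $\|\xi\|_F\le A\sqrt N$ is the force of a stress of norm at most $\sqrt N$. So the fiber of $\mathcal Z$ over $x$ contains the sum of two balls:

- a ball of radius $A\sqrt N/2$ in a subspace of dimension at least $\gamma dw$;
- the ball of radius $\sqrt N$ in $\mathbb R^h$, whose volume is at least one.

The fiber therefore has volume at least $(A/2)^{\gamma dw}\ge\exp(44N)$. By Lemma 5.1 and Fubini's theorem, the points $x$ with so large a fiber have Lebesgue measure at most $\exp(-3N)$. The Gaussian density is at most one, so the same bound holds for their probability.

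After the union bound, the failure probability at width $w$ is at most $\exp(-2N)$. The sum over $w$ and over the two pairs $(\kappa,\gamma)$ is $o(1)$. ∎

## 6 Information-Theoretic Lower Bound

In this section we prove Theorem 1.3. From now on, $n$ is the original sample size and $m=\lceil\alpha n\rceil$.

For $t\in\mathbb R$, let $q_t$ be the function that vanishes outside $[-1,1]$, equals a polynomial of degree at most seven on that interval, and satisfies
$$\int z^jq_t(z)\,d\phi(z)=t^j\qquad(0\le j\le7).$$
This is a fixed invertible linear system for the coefficients of $q_t$. Hence $\|q_t\|_\infty\le C_0e^{t^2/4}$ for an absolute constant $C_0\ge1$. For $0<\beta\le1/C_0$, define
$$p(t)=\beta e^{-t^2/4},\qquad\nu_t=p(t)\,\delta_t+(1-p(t)q_t)\,\phi.$$
Then $\nu_t$ is a probability measure whose first seven moments are those of $\phi$. We say that a draw from $\nu_t$ *fires* if it comes from the atom.

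**Lemma 6.1 (Hiding One Column).** Suppose that $m\beta\le D/(200C_0^2)$, and fix $t_1,\dots,t_m\in\mathbb R$. Independently draw $z\sim\bigotimes_i\nu_{t_i}$, a standard Gaussian $m\times(D-1)$ matrix $G$, and a Haar orthogonal $D\times D$ matrix $R$. Then $[z,G]R$ is within total variation distance $O(D^{-3/2})$ of a standard Gaussian matrix. The implied constant is absolute.

*Proof.* Put $b=C_0\beta$, so that $mb^2\le D/200$. The expected number of coordinates of $z$ that fire is at most $D/200$. Let $\zeta$ be the law of $z$, restricted to the event that at most $D/2$ coordinates fire. By a Chernoff bound, $\zeta$ has mass $1-e^{-\Omega(D)}$.

Fix $0<\lambda<1$. Multiply the matrix by $\lambda$, and add independent Gaussian noise of variance $1-\lambda^2$ to each entry. Given the first row $v$ of $R$, the resulting subprobability measure has density
$$X\mapsto\int\prod_iM_\lambda\big(z_i,(Xv)_i\big)\,d\zeta(z)$$
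with respect to the Gaussian law. Let $f_\lambda$ be the average of this density over $v$. By Fact 3.3,
$$\mathbb Ef_\lambda^2=\mathbb E_\rho\,\mathcal K(\lambda^2\rho),\qquad\mathcal K(r)=\iint\prod_iM_r(z_i,z_i')\,d\zeta(z)\,d\zeta(z').$$
Here $\rho$ is the inner product of two independent uniform unit vectors in $\mathbb R^D$. Its density is at most $\sqrt D\,(1-\rho^2)^{(D-3)/2}$.

Write $s=\sqrt{1-r^2}$ and $\mathcal K_t(r)=\iint M_r\,d\nu_t\,d\nu_t$. The signed measure $\nu_t-\phi$ has mass zero, and $\|p(t)q_t\|_\infty\le b$. Hence
$$\mathcal K_t(r)\le1+3b^2+p(t)^2M_r(t,t),\qquad p(t)^2M_r(t,t)\le b^2/s.\tag{6.1}$$
The term $p(t)^2M_r(t,t)$ is the contribution of the event that both copies fire.

*Large overlaps.* Let $a$ be the number of coordinates that fire in both copies. Under $\zeta\otimes\zeta$ we have $a\le D/2$, so $s^{a-D/2}\ge1$. Insert this factor into the integral defining $\mathcal K$, and then remove the restriction on firing. By (6.1),
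$$\mathcal K(r)\le s^{-D/2}(1+4b^2)^m\le(1-r^2)^{-D/4}e^{D/50}.$$
So the range $|\rho|>1/2$ contributes at most $\sqrt D\,(3/4)^{D/4-3/2}e^{D/50}=e^{-\Omega(D)}$.

*Small overlaps.* By Fact 3.3 and moment matching, $\mathcal K_t(r)-1=\sum_{j\ge8}r^j(\int h_j\,d\nu_t)^2$. For $|r|\le1/2$ this gives
$$|\mathcal K_t(r)-1|\le(2r)^8\big(\mathcal K_t(1/2)-1\big)\le1280\,b^2r^8.$$
Thus, for $|\rho|\le1/2$,
$$\mathcal K(\lambda^2\rho)\le e^{7D\rho^8}\le1+7D\rho^8e^{D\rho^2/9}.$$
Integrating against the density of $\rho$ shows that this range contributes at most $1+O(D^{-3})$.

Since $\mathbb Ef_\lambda=1-e^{-\Omega(D)}$, we obtain $\mathbb E(f_\lambda-1)^2=O(D^{-3})$. After restoring the discarded mass, the smoothed matrix is within $O(D^{-3/2})$ of Gaussian, uniformly in $\lambda$. Now let $\lambda\to1$, and use that total variation distance is lower semicontinuous under weak convergence. ∎

*Proof of Theorem 1.3.* Put $L=\lfloor d/2k\rfloor$, $D=d-kL+1\ge d/2$ and $\beta=2\alpha^{1/k}$. The hypotheses give $\beta\le2c$ and $m\beta\le4cd$. So Lemma 6.1 applies when $c$ is a small enough absolute constant.

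*The data.* Split the coordinates into $k$ blocks of size $L$, with $D-1$ spare coordinates. Generate $n$ independent rows as follows.

1. For each block $a$, draw $t_a\sim\mathcal N(0,2)$, and fill the block with independent draws from $\nu_{t_a}$.
2. Fill the spare coordinates with standard Gaussians.
3. Assign the label $(t_1+\dots+t_k)/\sqrt k$.

Finally, apply one Haar orthogonal matrix $R$ to all the covariates.

Let $J=(j_1,\dots,j_k)$ select one coordinate from each block, and put
$$\ell_J=R(e_{j_1}+\dots+e_{j_k})/\sqrt k.$$
These $L^k$ unit vectors have pairwise distances at least $\sqrt{2/k}$. Call a row a *$J$-row* if all its coordinates in $J$ fire. The vector $\ell_J$ labels every $J$-row correctly.

A given coordinate fires with probability $\beta/\sqrt2$. Conditionally on this event, the variable $t_a$ of its block is standard Gaussian. A row is therefore a $J$-row with probability $2^{k/2}\alpha$, and there are at least $m$ of them with probability $1-o(1)$. Let $\mathcal I_J$ consist of the first $m$.

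*The rows $\mathcal I_J$ look like inliers.* Consider $m$ independent $J$-rows before the rotation. The columns in $J$ and the spare columns are independent standard Gaussian vectors. Given the columns in $J$, the remaining block columns are independent, and each has a law of the form $\bigotimes_i\nu_{t_i}$.

Replace these remaining columns, one at a time, by fresh Gaussian columns. In each step, condition on all block columns except the one being replaced. Compose $R$ with an independent Haar orthogonal map on that coordinate and the $D-1$ spare coordinates. This changes neither the law of $R$ nor the value of $\ell_J$. By Lemma 6.1, the step changes the joint law of $\ell_J$ and the rotated rows by $O(D^{-3/2})$ in total variation.

There are at most $d$ steps. So $(\ell_J,\mathcal I_J)$ is within total variation distance $o(1)$ of a uniform unit vector together with $m$ genuine inliers.

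*The adversary.* Choose $J$ uniformly and independently of everything else. Couple $(\ell_J,\mathcal I_J)$ with a genuine pair $(\ell^*,\mathcal I)$ so that they agree with probability $1-o(1)$. Given $(\ell^*,\mathcal I)$, the adversary samples the coupled data set. If the two pairs agree, it supplies the other $n-m$ rows as outliers. Otherwise it supplies arbitrary outliers.

In the construction, the data and $R$ are independent of $J$. Each output vector is at distance less than $1/\sqrt{2k}$ from at most one of the vectors $\ell_J$. A list of size $\Lambda$ therefore succeeds with probability at most $\Lambda/L^k$ in the construction, and at most $\Lambda/L^k+o(1)$ against the adversary. By averaging, the same bound holds for some fixed $\ell^*$. ∎
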